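# A First-Passage Analysis of Priority Queueing for Cognitive Radio Links with Exponential Operating Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short derivation of the average system time on the interrupted link studied by Azarfar, Frigon and Sansò. The assumptions are those of their exact analysis: Poisson arrivals, exponential operating periods, general service and interruption times with finite second moments, service-resume transmission, and load below one. The remaining interruption time and the remaining work are combined into one backlog, which falls at a constant average speed. A single first-passage identity then gives stability, the average backlog, the waiting time and the completion time. The argument covers all four of their priority disciplines for any number of classes. For preemption in case of failure, it gives an exact formula for general service times, where the original analysis gives bounds and approximations.

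## I. Introduction

A cognitive radio link must suspend transmission whenever it loses its channel. If it carries several traffic classes, packets are delayed both by these interruptions and by the priority rule. Azarfar, Frigon and Sansò [1] modeled such a link as an M/G/1 priority queue with server interruptions. Their main result is the exact average system time for exponential operating periods and general service and interruption times. Our objective is to prove this result with as little machinery as possible.

### A. Related Work

Single-class queues with Poisson interruptions go back to Gaver [2], Keilson [3], and Avi-Itzhak and Naor [4]. Priority queues were treated by Cobham [5] and, with vacations or setup times, in [6], [7]. The analysis in [1] finds two moments of the completion time for three kinds of arrival and inserts them in formulas quoted from [7]. Its preemptive cases also need two moments of several busy periods.

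The shortest earlier route we know is the mean value method [5], [8]. It combines the second moment of the completion time with the residual life formula and Little's law. This gives linear equations for the waiting times, which can be solved class by class once the means are known to be finite. Recent work on related priority models uses branching processes and transforms [9], or a conservation law and busy cycle moments [10].

We borrow three ideas.

- Correcting a backlog so that its drift is constant is an established device for modulated queues; see [11].
- Cutting a workload into layers, one for each jump, underlies the last-come first-served explanation of the M/G/1 workload [12], [13].
- Counting only the work that can delay a tagged packet is standard, and is developed in great generality in [14].

### B. Contributions

We show that these ideas reduce the whole analysis to one first-moment identity, equation (5). The proof quotes no queueing formula and solves no system of equations. It uses no second moment of a completion time or busy period, and it does not assume that the mean delays are finite.

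The results are (8) for one class, and (11), (12), (13) and (16) for the four disciplines. The last two hold for $N$ classes and general service times. In [1], both preemptive schemes are analyzed directly for two classes, and exactness for preemption in case of failure is claimed only for exponential low priority service. We do not treat non-exponential operating periods, for which the analysis of [1] is approximate.

Section II sets up the model. Section III proves the identity and solves the single-class queue, and Section IV treats the four disciplines. Section V compares the formulas with those of [1], and Section VI concludes.

## II. Cognitive Radio Queue Model

The channel alternates between operating periods $Y$, which are exponential with rate $\alpha>0$, and recovery periods $R>0$. It does so whether or not packets are present. The end of an operating period is a *failure*.

Packets of class $i=1,\dots,N$ arrive in a Poisson process of rate $\lambda_i>0$ and need a real service time $T_i>0$. Put $\lambda=\sum_i\lambda_i$. All periods, service times and arrival processes are independent, and $R$ and the $T_i$ have finite second moments. Transmission takes place only in operating periods and always resumes where it stopped.

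At a *decision instant*, the server goes to the oldest packet of the smallest class index present. The disciplines differ only in their decision instants.

| Discipline | Decision instants |
|---|---|
| Non-preemptive (Non) | Departures; arrivals to an empty system |
| Exceptional non-preemptive (ENo) | Departures; arrivals to an empty available system; ends of recoveries at which no packet is partly transmitted |
| Preemptive (Pr) | All instants |
| Preemption in case of failure (FP) | Departures; arrivals to an empty available system; ends of all recoveries |

The system time is $D_i=W_i+X_i$. The waiting time $W_i$ ends when transmission of the packet first starts, and the completion time $X_i$ is the remainder. Their expectations denote long-run averages over class $i$ packets. We write

$$c=1+\alpha E[R],\qquad \sigma_i=c\sum_{j\le i}\lambda_jE[T_j],\qquad \rho=\sigma_N, \tag{1}$$

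with $\sigma_0=0$, and we assume $\rho<1$. We also put

$$\beta=\frac{\alpha E[R^2]}{2c},\qquad m_j=\frac{c^2\lambda_jE[T_j^2]}{2},\qquad \Delta_i=(1-\sigma_{i-1})(1-\sigma_i), \tag{2}$$

$$\varphi_a(x)=\int_0^x(x-s)e^{-as}\,ds=\frac{ax-1+e^{-ax}}{a^2}. \tag{3}$$

Two textbook facts are used.

*Compensation formula* [15]. Suppose that events occur with predictable intensity $a(t)$ and carry identically distributed marks $M$, each independent of the past. For a nonnegative predictable $h(t,\cdot)$, the expected sum of $h(t,M)$ over the events is $E\int a(t)\,E_M[h(t,M)]\,dt$.

*Renewal-reward theorem* [16]. For independent, identically distributed cycles with finite mean length and nonnegative rewards, the long-run reward per unit time is the mean reward of a cycle divided by its mean length.

## III. Single Traffic Class Analysis

The first three steps are stated so that they also apply to several classes.

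### A. Descent time

Consider a blocking time $U\ge0$ and an amount of work $V\ge0$ that obey the following rules.

1. While $U>0$, $U$ decreases at unit rate. While $U=0$ and $V>0$, $V$ decreases at unit rate.
2. While $U=0$, failures occur at rate $\alpha$, and each sets $U$ to a fresh copy of $R$.
3. An independent compound Poisson stream adds work to $V$ at mean rate $\sigma/c$, where $0\le\sigma<1$.

Define the *backlog*

$$Z=U+cV.$$

It has no downward jumps. Fix the initial state and $0\le y\le Z(0)$, and let $\tau$ be the time that $Z$ takes to descend to $Z(0)-y$.

Let $\theta\le\tau$ be a stopping time with finite mean, and let $O$ be the time spent with $U=0$ during $[0,\theta]$. The continuous decrease of $Z$ over this interval is

$$(\theta-O)+cO=\theta+\alpha E[R]\,O.$$

By compensation, its jumps have expected total $\alpha E[R]E[O]+\sigma E[\theta]$. The terms in $O$ cancel, leaving

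$$E[Z(0)-Z(\theta)]=(1-\sigma)E[\theta]. \tag{4}$$

For $\theta=\min(\tau,t)$, the left side is at most $y$. Letting $t\to\infty$ shows that $E[\tau]<\infty$. We may therefore take $\theta=\tau$, which gives

$$\boxed{E[\tau]=\frac{y}{1-\sigma}.} \tag{5}$$

This does not depend on how the backlog is divided between $U$ and $V$. By the memoryless property, it also holds conditionally on the past for a descent that starts at a stopping time.

### B. Busy cycles

Start with an empty available system, and end a cycle at each return to that state. Let $U$ be the remaining recovery time and $V$ the total remaining work. Under every discipline, this pair obeys Rules 1–3 with $\sigma=\rho$.

A cycle consists of an exponential wait of rate $\lambda+\alpha$, a jump of $Z$ with finite mean, and a descent to zero. By (5), its mean length is finite, so the renewal-reward theorem applies. Every packet leaves in the cycle in which it arrives.

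The channel is available for a fraction $1/c$ of the time, and transmits for a fraction $\sum_j\lambda_jE[T_j]=\rho/c$. Failures therefore occur at long-run rate $\alpha/c$, and failures in an empty system at rate

$$\nu=\frac{\alpha(1-\rho)}{c}. \tag{6}$$

### C. Average backlog

Now consider any backlog that regenerates at zero with these cycles and obeys Rules 1–3 while it is positive. From level zero, we allow it arbitrary upward jumps at finitely many stopping times per cycle. Such a jump may occur at the very instant that zero is reached.

Cut the region under the graph of $Z$ in one cycle into horizontal segments. Each segment begins on a jump and ends when $Z$ next descends to its level. A jump of size $H$ starts one segment at each depth $y\in(0,H)$ below its top. By (5), that segment has conditional mean length $y/(1-\sigma)$. The jump thus accounts for a conditional mean area of

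$$\int_0^H\frac{y}{1-\sigma}\,dy=\frac{H^2}{2(1-\sigma)}.$$

Sum over the jumps by Tonelli's theorem and divide by the mean cycle length. The time average of $Z$ is

$$\overline Z=\frac{J}{1-\sigma},\qquad J=\text{the long-run sum of }H^2/2\text{ per unit time}. \tag{7}$$

This is also the average backlog found by the arrivals of any class. Indeed, by compensation, in a cycle of length $C$ the expected sum of $Z(t-)$ over class $i$ arrivals is $\lambda_iE\int_0^C Z\,dt$, and their expected number is $\lambda_iE[C]$.

### D. Queue performance metrics

Let $N=1$ and use the backlog of Section III-B. Its jumps are the recoveries $R$, at rate $\alpha/c$, and the amounts $cT_1$, at rate $\lambda$. Hence $J=\beta+m_1$.

A packet waits for the backlog it finds to descend to zero, with later arrivals ignored. Its completion time is a descent from $(U,V)=(0,T_1)$, again with arrivals ignored. Applying (5) with $\sigma=0$ to both, and (7) with $\sigma=\rho$, gives

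$$E[D_1]=cE[T_1]+\frac{\beta+m_1}{1-\rho}. \tag{8}$$

## IV. Priority Queueing

Fix a class $i$. Call the classes $j<i$ *higher* and the classes $j>i$ *lower*. Let $U$ be the remaining recovery time and $V$ the remaining work of classes $1,\dots,i$. Under Pr, this is the pair we use. The other disciplines need the following amendments.

- Under Non and ENo, $V$ also includes the remaining work of a lower packet that holds the server.
- Under Non, $U$ is recorded as zero while the system is empty.
- Under FP, call an unbroken stretch of transmission of one packet a *spell*. When a lower packet begins a spell, reveal its length $P$ and the length $R'$ of the recovery that ends it, with $R'=0$ if it ends in a departure. Set $U=P+R'$ and let it run down.

The last amendment reveals nothing about future arrivals. When that $U$ expires, the channel is available and its remaining operating time is a fresh exponential variable.

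In all four cases, the work in $V$ is being transmitted exactly when $U=0<V$. The amendments introduce jumps only from level zero, since they take effect when a lower packet is selected with nothing ahead of it, or when a packet enters an empty system. Thus Rules 1–3 hold with $\sigma=\sigma_i$ while $Z>0$, and (7) gives $\overline Z=J_i/(1-\sigma_i)$, where $J_i$ is the value of $J$ for this backlog.

Now tag a class $i$ arrival, and leave it and all later class $i$ arrivals out of $V$. While it waits, none of the omitted packets is served and no lower packet is newly selected. The remaining pair therefore obeys Rules 1–3 with $\sigma=\sigma_{i-1}$.

The tagged packet starts exactly when this pair reaches zero, since the channel is then available and no other packet has a prior claim on it. By (5),

$$E[W_i]=\frac{\overline Z}{1-\sigma_{i-1}}=\frac{J_i}{\Delta_i}. \tag{9}$$

There is one exception. Under Non, a packet that enters an empty unavailable system finds $Z=0$ but must wait for the recovery to end. We add this wait below. It remains to list the jumps and find the completion time for each discipline.

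### A. Non-preemptive

Each packet, of any class, enters $V$ once and causes a jump $cT$, where $T$ is its service time. Each failure in a nonempty system causes a jump $R$.

A failure in an empty system causes no jump. Let $A$ be the time from that failure to the next arrival, and put $S=(R-A)^+$. If $S>0$, the arriving packet waits for a time $S$, and its jump is $S+cT$ instead of $cT$. Since $A$ is exponential with rate $\lambda$, (3) and an integration by parts give

$$E[S\mid R]=\lambda\varphi_\lambda(R),\qquad \tfrac12E[S^2\mid R]=\tfrac12R^2-\varphi_\lambda(R). \tag{10}$$

The class and service time of that packet are independent of $(R,A)$. Its class is $i$ with probability $\lambda_i/\lambda$, and $E[cT]=\rho/\lambda$. The additional wait, averaged over all class $i$ packets, is therefore

$$\eta=\frac{\nu E[S]}{\lambda}=\frac{\alpha(1-\rho)}{c}E[\varphi_\lambda(R)].$$

Counting every packet and every failure, and then correcting for the failures in an empty system, we get

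$$J_i=\beta+\sum_{j=1}^Nm_j+\nu E\left[\tfrac12S^2+cTS-\tfrac12R^2\right]=\beta+\sum_{j=1}^Nm_j-(1-\rho)\eta.$$

The completion time is a descent from $(0,T_i)$ with $\sigma=0$. Hence

$$E[D_i]=cE[T_i]+\eta+\frac{\beta+\sum_{j=1}^Nm_j-(1-\rho)\eta}{\Delta_i}. \tag{11}$$

### B. Exceptional non-preemptive

Every packet causes one jump $cT$, and every failure one jump $R$. The completion time is as in Section IV-A, so

$$E[D_i]=cE[T_i]+\frac{\beta+\sum_{j=1}^Nm_j}{\Delta_i}. \tag{12}$$

### C. Preemptive

The jumps come from the failures and from the packets of classes $1,\dots,i$. The completion time is a descent from $(0,T_i)$ in which higher arrivals are counted, so that $\sigma=\sigma_{i-1}$. Hence

$$E[D_i]=\frac{cE[T_i]}{1-\sigma_{i-1}}+\frac{\beta+\sum_{j\le i}m_j}{\Delta_i}. \tag{13}$$

### D. Preemption in case of failure

Given its service time $T$, the spells of a packet are the pieces into which a Poisson process of rate $\alpha$ cuts $[0,T]$. The last piece $L$ is distributed as $\min(T,Y)$, so

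$$E[L\mid T]=\frac{1-e^{-\alpha T}}{\alpha}=T-\alpha\varphi_\alpha(T).$$

Write $\ell_i=(1-E[e^{-\alpha T_i}])/\alpha$ for its mean in class $i$.

*1) Waiting time.* A spell of a lower packet contributes

$$\tfrac12(P+R')^2=\tfrac12R'^2+\tfrac12P^2+PR'$$

to the sum of $H^2/2$. The terms $R'^2/2$, together with the jumps at all other failures, count every recovery once and give $\beta$. We sum the other two terms over the spells of one packet, given $T$.

- The sum of $P^2/2$ is the area of the set of pairs $s<t$ in $[0,T]$ with no cut between them. Its mean is $\int_0^T(T-u)e^{-\alpha u}du=\varphi_\alpha(T)$.
- Every spell but the last is followed by an independent recovery. The sum of $PR'$ thus has mean $E[R]\,E[T-L\mid T]=\alpha E[R]\,\varphi_\alpha(T)$.

These add up to $c\varphi_\alpha(T)$, so

$$J_i=\beta+\sum_{j\le i}m_j+c\sum_{j>i}\lambda_jE[\varphi_\alpha(T_j)]. \tag{14}$$

*2) Completion time.* Measure the time from the first start of the tagged packet until it has left and no higher packet remains. This is a descent from $(0,T_i)$ with $\sigma=\sigma_{i-1}$, and has mean $cE[T_i]/(1-\sigma_{i-1})$.

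No higher packet is present when a spell of the tagged packet begins. At its departure, therefore, $U=0$ and $V$ is the higher work that arrived during its last spell. Arrivals during a spell affect neither its length nor whether it is the last, so $E[cV]=\sigma_{i-1}\ell_i$. By (5), the rest of the descent has mean $\sigma_{i-1}\ell_i/(1-\sigma_{i-1})$. Subtracting,

$$E[X_i]=\frac{cE[T_i]-\sigma_{i-1}\ell_i}{1-\sigma_{i-1}}. \tag{15}$$

Together with (9) and (14), this gives

$$E[D_i]=\frac{cE[T_i]-\sigma_{i-1}\ell_i}{1-\sigma_{i-1}}+\frac{\beta+\sum_{j\le i}m_j+c\sum_{j>i}\lambda_jE[\varphi_\alpha(T_j)]}{\Delta_i}. \tag{16}$$

We have proved the following.

**Theorem.** *In the model of Section II, with exponential operating periods, finite second moments of $R$ and the $T_j$, and $\rho<1$, the average system time of each class $i=1,\dots,N$ is given by (11) under Non, (12) under ENo, (13) under Pr, and (16) under FP. For $N=1$, all four reduce to (8).*

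## V. Comparison with the Original Results

This section is not used in the proof. Equation numbers for [1] refer to its arXiv version.

### A. Analytical expressions

The completion times $X_{b,j}$ of [1] satisfy

$$E[X_{b,j}]=cE[T_j],\qquad \tfrac12\sum_j\lambda_jE[X_{b,j}^2]=\sum_jm_j+\rho\beta.$$

Thus (8) is [1, Eq. (37)].

Write $S_0$ for the setup time of [1], and $P_0=(1-\rho)/(1+\lambda E[S_0])$ for the probability of an empty system. Both $\lambda P_0E[S_0^k]$ and $\nu E[S^k]$ are the sum of the $k$th powers of the setup times per unit time. By (10),

$$P_0E[S_0]=\eta,\qquad \tfrac12\lambda P_0E[S_0^2]=(1-\rho)\beta-\eta.$$

These substitutions turn [1, Eqs. (42) and (44)] into (11) and (12), once two apparent misprints are corrected.

- The first term of their (42), the mean completion time, should be $P_0E[X_{e,i}]+(1-P_0)E[X_{b,i}]=cE[T_i]+\eta$. As printed, it counts the service time twice when $\lambda\to0$.
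- In their (44), the factor $1+\lambda E[S_0]-\rho$ should be $1+\lambda E[S_0]$. Otherwise the case $N=1$ contradicts their (37).

For Pr, [1] gives a procedure for two classes. Equation (13) is a closed form for the same quantity.

For FP with two classes and $T_2$ exponential with rate $\gamma$, one substitutes $\ell_2=1/(\alpha+\gamma)$ and $E[\varphi_\alpha(T_2)]=\ell_2/\gamma$ in (16). This replaces the calculation in [1, Sec. IV-D3] and does not reproduce it. That calculation treats channel availability and the presence of a class 2 packet as independent, given that no class 1 packet is present. They are not independent. The channel is available with probability $P_{ae}(\lambda_1)$ given no class 1 packet, and with probability $P_{ae}(\lambda)$ given no packet at all, where

$$P_{ae}(a)=\Big(1+\alpha\int_0^\infty e^{-as}\Pr(R>s)\,ds\Big)^{-1}$$

is strictly increasing in $a$.

### B. Simulation results

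The table compares (15) with the mean low priority completion times reported in [1, Table II], for $T_1=3$ and $T_2=5$. Where two values appear, they are for exponential and constant recovery times, respectively.

| $E[Y]$ | $E[R]$ | $\lambda_1$ | Simulation in [1] | Approximation in [1] | Eq. (15) |
|---|---|---|---|---|---|
| 1 | 0.2 | 0.03 | 6.62, 6.61 | 6.72 | 6.61 |
| 1 | 0.2 | 0.05 | 7.10 | 7.32, 7.31 | 7.10 |
| 75 | 15 | 0.03 | 6.13, 6.14 | 6.12 | 6.14 |
| 75 | 15 | 0.05 | 6.26 | 6.25 | 6.26 |

## VI. Conclusion and Future Work

With exponential operating periods, the backlog $U+cV$ falls at the same average speed whether the link is transmitting or blocked. The average system time under each of the four disciplines follows from this fact and a list of the backlog's jumps. The cancellation in (4) relies on a constant failure rate. An extension to other operating periods would have to account for the age of the current period, and we leave it open.

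## References

[1] A. Azarfar, J.-F. Frigon, and B. Sansò, "Priority queueing models for cognitive radio networks with traffic differentiation," arXiv:1203.6413.

[2] D. P. Gaver, "A waiting line with interrupted service, including priorities," *J. Roy. Statist. Soc. B*, vol. 24, pp. 73–90, 1962.

[3] J. Keilson, "Queues subject to service interruption," *Ann. Math. Statist.*, vol. 33, pp. 1314–1322, 1962.

[4] B. Avi-Itzhak and P. Naor, "Some queuing problems with the service station subject to breakdown," *Oper. Res.*, vol. 11, pp. 303–320, 1963.

[5] A. Cobham, "Priority assignment in waiting line problems," *J. Oper. Res. Soc. Amer.*, vol. 2, pp. 70–76, 1954.

[6] O. Kella and U. Yechiali, "Priorities in M/G/1 queue with server vacations," *Naval Res. Logist.*, vol. 35, pp. 23–34, 1988.

[7] H. Takagi, *Queueing Analysis, Vol. 1: Vacation and Priority Systems*. North-Holland, 1991.

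[8] I. Adan and J. Resing, *Queueing Systems*, lecture notes, Eindhoven University of Technology, 2015.

[9] S. Ramakrishna, E. Peng, and Z. Scully, "Priority scheduling in the M/G/1 with preemption overhead," arXiv:2605.01522.

[10] T. Takine, "Mean waiting times in discrete-time priority queues with geometrically distributed idle periods," arXiv:2604.23572.

[11] I. Grosof, Y. Hong, and M. Harchol-Balter, "Analysis of Markovian arrivals and service with applications to intermittent overload," arXiv:2405.04102.

[12] D. Fakinos, "The G/G/1 queueing system with a particular queue discipline," *J. Roy. Statist. Soc. B*, vol. 43, 1981.

[13] R. B. Cooper and S.-C. Niu, "Beneš's formula for M/G/1-FIFO 'explained' by preemptive-resume LIFO," *J. Appl. Probab.*, vol. 23, 1986.

[14] Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf, "SOAP: One clean analysis of all age-based scheduling policies," arXiv:1712.00790.

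[15] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[16] S. M. Ross, *Stochastic Processes*, 2nd ed. Wiley, 1996.
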